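# Stochastic Linear Quadratic Optimal Control of Markovian Regime Switching Systems: When Must the Regime Be Observed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear quadratic (LQ) control of a time-invariant regime switching system with state- and control-dependent noise and positive transition rates, when the controller sees only samples of the state. The terminal weight is positive definite. The running weight is continuous and positive semidefinite, with a kernel independent of time and regime, so the problem may be singular. We give a necessary and sufficient condition for the value to equal the full-information value at almost every initial state. The criterion also covers indefinite problems whose Riccati equation is strongly regularly solvable. We then prove a result that needs no identifiability assumption. If every initial state can be steered approximately to zero in mean square, from every regime and under full information, then it can be steered exactly to zero, with finite expected energy, by a nonlinear weak closed-loop strategy that uses neither the regime nor the generator.

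**Key words:** stochastic linear quadratic optimal control, hidden Markov chain, dual control, Riccati equation, weak closed-loop solvability.

**AMS subject classifications.** 93E20, 49N10, 49N30, 93B05.

## 1 Introduction

The Riccati approach to stochastic LQ control is due to Wonham [20], and Ji and Chizeck [11] developed it for systems with Markovian jumps. Sun, Li and Yong [17] separated open-loop from closed-loop solvability, and Zhang, Li and Xiong [21] did so under regime switching. For singular problems, Wang, Sun and Yong [18] introduced weak closed-loop strategies, whose gains may blow up at the terminal time. Wen, Li and Xiong [19] brought this notion to regime switching systems, with strategies of the form $u=\Theta(s,\alpha(s))X+v$. Such a strategy needs the current regime $\alpha(s)$ as well as the state.

When the regime is hidden, a control both moves the state and produces information. This is the dual control problem of Feldbaum [5]. Caines and Chen [3] approached it through nonlinear filtering, and Bercu, Dufour and Yin [1] constructed stabilizing controls. Recently, Guo [9] proved that hiding the regime does not affect stabilizability, for nondegenerate additive noise and under a distinguishability condition.

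On the controllability side, Goreac [7] and Goreac and Martinez [8] gave invariance conditions under full information. Lü and Wang [13] showed that, without switching, approximate null controllability implies exact null controllability by feedback. In discrete time, Picchiotti, Alves Lima and Girard [14] obtained separate criteria for fixed-time stabilization with and without knowledge of the mode. These works do not decide when the optimal cost is unaffected by hiding the regime.

We now state the problem. Let $W$ be a $d$-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on $\mathcal S=\{1,\dots,\ell\}$ with generator $(\lambda_{ij})$. Consider
$$
\begin{cases}
dX=[A_{\alpha(s)}X+B_{\alpha(s)}u]\,ds+\sum_{l=1}^d[C^l_{\alpha(s)}X+D^l_{\alpha(s)}u]\,dW^l,\quad s\in[t,T],\\
X(t)=x\in\mathbb R^n,\qquad \alpha(t)=i .
\end{cases}\tag{1.1}
$$
Write $z(s)=(X(s),u(s))\in\mathbb R^{n+m}$, and $M[z]=\langle Mz,z\rangle$ for a symmetric matrix $M$. The cost functional is
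$$
J(t,x,i;u)=\mathbb E\Big\{G_{\alpha(T)}[X(T)]+\int_t^TM_{\alpha(s)}(s)[z(s)]\,ds\Big\},\qquad
M_i=\begin{pmatrix}Q_i&S_i^\top\\ S_i&R_i\end{pmatrix}.\tag{1.2}
$$
Let $\mathcal U[t,T]$ be the space of square-integrable controls that are progressively measurable for the augmented filtration of $(W,\alpha)$. The *full-information value* $V(t,x,i)$ is the infimum of $J$ over $\mathcal U[t,T]$.

A *sampled strategy* consists of a partition $t=t_0<\dots<t_N=T$ and Borel functions $\phi_k$ of linear growth. Its outcome is
$$
u(s)=\phi_k(X(t_0),\dots,X(t_k)),\qquad s\in[t_k,t_{k+1}).\tag{1.3}
$$
The closed-loop system has a unique strong solution, and the outcome belongs to $\mathcal U[t,T]$.

**Problem (H-SLQ).** For $(t,x,i)\in[0,T)\times\mathbb R^n\times\mathcal S$, minimize (1.2) over sampled strategies.

Denote its value by $\widehat V(t,x,i)$. Clearly $\widehat V\ge V$. The following example shows that singular problems behave in a special way.

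**Example 1.1.** Let the sign of the control be hidden:
$$
dX=b_{\alpha(s)}u\,ds+X\,dW,\qquad b_1=1,\ b_2=-1,\qquad J_\varepsilon=\mathbb E\Big\{X(T)^2+\varepsilon\int_t^Tu^2ds\Big\}.
$$
For $\varepsilon=0$, the weak closed-loop strategy $u=-b_{\alpha(s)}X/(T-s)$ gives $X(T)=0$. No regime-independent gain $\Theta\in L^2_{\rm loc}[t,T)$ does this for $x\ne0$, because the product of the solutions in the two constant regimes does not depend on $\Theta$. Moreover, we shall see that hiding the regime raises the value for every $\varepsilon>0$. Nevertheless, at $\varepsilon=0$ there is an exactly optimal feedback that uses only the state.

This leads to two questions. *When does the state alone suffice to reach the full-information value? Can a weak closed-loop optimal strategy dispense with the regime?*

Our answers hold under assumptions (H1) and (H2) below: time-invariant dynamics, positive transition rates, $G_i>0$, and continuous $M_i(s)\ge0$ with a common kernel.

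* Theorem 4.2 answers the first question. We call two regimes *confusable* if, on some open set of states, the rate at which they can be told apart is bounded by a multiple of the cost rate of the experiment. Then $\widehat V=V$ for almost every initial state if and only if confusable regimes have the same optimal feedback.
* Theorem 5.1 answers the second question for problems with only a terminal cost and with value zero. For these, the regime never has to be observed, whether or not it can be identified.

The main difficulty is that a singular problem calls for unbounded controls, and such a control is dangerous in the wrong regime. We construct fast motions that reach their target in the right regime and end near a prescribed segment in every other regime. These motions serve both to steer the state and to test the regime.

Several ideas come from earlier work. Treating cheaply movable states as controls goes back to Goh's transformation and to the strongly reachable subspace of Hautus and Silverman [10]. Our subspace recursion is a coupled version of that construction, dual in form to those of [7, 13]. Abandoning a controller when it fails a performance check is the idea of Fu and Barmish [6]. The pairwise experiments are in the spirit of Chernoff [4], and the lower bound is a change of measure of the type used by Lai and Robbins [12].

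Section 2 contains preliminaries and Section 3 constructs the fast motions. Sections 4 and 5 prove the two main theorems. Section 6 gives examples.

## 2 Preliminaries

For $z=(x,u)$, put $F_iz=A_ix+B_iu$, and let $\sigma_i(z)$ be the $n\times d$ matrix with columns $C_i^lx+D_i^lu$. We write $\mathcal R(\cdot)$ for the range, ${}^\dagger$ for the pseudo-inverse, and $\|\cdot\|$ for the norm of $L^4(\Omega)$. The constant $K$ may change from line to line, and $a\asymp b$ means $a/K\le b\le Ka$.

**(H1)** The coefficients of (1.1) and the generator do not depend on time, and $\lambda_{ij}>0$ for $i\ne j$.

**(H2)** Each $G_i$ is positive definite. Each $M_i(\cdot)$ is continuous and positive semidefinite, and $\mathcal N=\ker M_i(s)$ does not depend on $(s,i)$.

We use the standard moment estimates for (1.1) without comment. Their constants do not depend on the generator. When strategies are run in succession, their estimates apply conditionally, by the Markov property.

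A procedure with a bounded number of steps, whose durations are chosen from a finite set on the basis of past samples, is a sampled strategy: take the partition formed by all possible times. If a procedure stops early, the control is zero for the rest of its allotted time. The *frozen regime $i$* is the system with $\alpha\equiv i$. Until the first jump it agrees with the true system started in regime $i$.

Starting from $\mathcal E_i^0=\{0\}$, define
$$
\mathcal Z_i^k=\Big\{(y,w)\in\mathcal N:\ y\in\bigcap_j\mathcal E_j^k,\ \ \mathcal R(\sigma_i(y,w))\subseteq\mathcal E_i^k\Big\},\qquad
\mathcal E_i^{k+1}=F_i\mathcal Z_i^k .\tag{2.1}
$$
These subspaces increase with $k$ and are stationary from $k=n\ell$ on. Denote the limits by $\mathcal Z_i$ and $\mathcal E_i$, and put $\mathcal E=\bigcap_i\mathcal E_i$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal E_i^\perp$, and set
$$
\rho(z)=\operatorname{dist}\big(z,\mathcal N\cap(\mathcal E\times\mathbb R^m)\big),\qquad
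\rho_i(z)=\operatorname{dist}(z,\mathcal Z_i),\qquad
\mathcal V_i(x)=(x+\mathcal E_i)\times\mathbb R^m .
$$
Then $\rho\le\rho_i$. Comparing kernels of seminorms gives, for $z=(x,u)$,
$$
\rho(z)^2\asymp M_i(s)[z]+\sum_j|\Pi_jx|^2,\qquad
\rho_i(z)^2\asymp\rho(z)^2+|\Pi_i\sigma_i(z)|^2,\qquad
|\Pi_iF_iz|\le K\rho_i(z).\tag{2.2}
$$

Let $\mathcal P$ be the set of tuples $P=(P_1,\dots,P_\ell)$ with $P_i\ge0$ and $\ker P_i=\mathcal E_i$. It is open in the space of symmetric tuples with $P_i\mathcal E_i=0$. For $P\in\mathcal P$, put
$$
H_i(s,P)[z]=2\langle P_ix,F_iz\rangle+\operatorname{tr}[\sigma_i(z)^\top P_i\sigma_i(z)]+\sum_j\lambda_{ij}P_j[x]+M_i(s)[z].
$$
This form is invariant under translation by $\mathcal Z_i$, and on $\mathcal V_i(0)$ it is comparable to $\rho_i^2$. Hence it has exactly one minimizer on $\mathcal V_i(x)$ that is orthogonal to $\mathcal Z_i$. The minimizer is linear in $\Pi_ix$, smooth in $P$ and continuous in $s$. Consider the reduced Riccati equation
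$$
\dot P_i(s)[x]+\min_{z\in\mathcal V_i(x)}H_i(s,P(s))[z]=0,\qquad
P_i(T)[x]=\min_{x'\in x+\mathcal E_i}G_i[x'].\tag{2.3}
$$
Denote the two minimizers by $\Lambda_i(s)x$ and $\Xi_ix$, and write
$$
\Lambda_i(s)x=(x+Y_i(s)x,\ \Theta_i(s)x),\qquad Y_i(s)x\in\mathcal E_i .
$$
Thus $Y_i$ specifies a displacement of the state and $\Theta_i$ a control. When $R_i>0$, we have $\mathcal E_i=\{0\}$, and (2.3) is the usual coupled Riccati equation.

**Proposition 2.1.** *Under (H1) and (H2), equation (2.3) has a unique solution $P\in C^1([0,T];\mathcal P)$. For every $u\in\mathcal U[t,T]$,*
$$
J(t,x,i;u)-P_i(t)[x]=\mathbb E\Big\{\int_t^T\mathcal D_{\alpha(s)}(s)[z(s)]\,ds+G_{\alpha(T)}\big[X(T)-\Xi_{\alpha(T)}X(T)\big]\Big\},\tag{2.4}
$$
*where, for $z=(x,u)$,*
$$
\mathcal D_i(s)[z]:=\dot P_i(s)[x]+H_i(s,P(s))[z]\asymp\rho_i(z-\Lambda_i(s)x)^2.\tag{2.5}
$$

*Proof.* If $\mathcal E=\mathbb R^n$, the solution is $P=0$. Otherwise there is a unique local solution, and we show that it stays in a compact subset of $\mathcal P$. Taking $z=(\Pi_ix,0)$ gives $-\dot P_i\le K(1+|P|)\Pi_i$, so $P$ is bounded by Gronwall's inequality.

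Let $\mu(s)$ be the minimum of $P_i(s)[x]$ over $i$ and unit vectors $x\in\mathcal E_i^\perp$. This function is locally Lipschitz. At a point of differentiability, a minimizing pair satisfies $P_ix=\mu x$ and $\dot\mu=\dot P_i[x]$. Using $P_j\ge\mu\Pi_j$, $\mu\le K$ and (2.2), we get, for $z\in\mathcal V_i(x)$,
$$
H_i[z]\ge\mu\big(-K\rho_i(z)+K^{-1}\rho_i(z)^2-K\big)\ge-K'\mu .
$$
So $\dot\mu\le K'\mu$, and $\mu(s)\ge\mu(T)e^{-K'(T-s)}$. The solution is therefore global.

By the minimizing property, $\mathcal D_i[z]=H_i[z-\Lambda_ix]$ and $G_i[x]-P_i(T)[x]=G_i[x-\Xi_ix]$. This gives (2.5), and Itô's formula gives (2.4). ∎

When $\sigma_i\sigma_i^\top\equiv\sigma_j\sigma_j^\top$, define the *information rate*
$$
I_{ij}(z)=\inf\{|\theta|^2:\sigma_i(z)\theta=(F_i-F_j)z\}
=\sup_{p\in\mathbb R^n}\big\{2\langle p,(F_i-F_j)z\rangle-|\sigma_i(z)^\top p|^2\big\},\tag{2.6}
$$
with $\inf\emptyset=\infty$. It is lower semicontinuous, homogeneous of degree zero, and symmetric in $i,j$.

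**Definition 2.2.** Two distinct regimes $i,j$ are *confusable* if $\sigma_i\sigma_i^\top\equiv\sigma_j\sigma_j^\top$ and there are a nonempty open set $O\subseteq\mathbb R^n$ and a constant $K$ such that
$$
I_{ij}(z)\le K(1+\rho_i(z)^2),\qquad x\in O,\ z\in\mathcal V_i(x).\tag{2.7}
$$

The next lemma shows that this relation is symmetric. We write $\sim$ for the equivalence relation that it generates.

**Lemma 2.3.** *If $i,j$ are confusable, then $\mathcal E_i=\mathcal E_j$ and $\mathcal Z_i=\mathcal Z_j$.*

*Proof.* Let $z\in\mathcal Z_i$ and $x\in O$. By (2.7), $I_{ij}((x,0)+Nz)$ is bounded in $N$. Homogeneity and lower semicontinuity give $I_{ij}(z)<\infty$, that is,
$$
(F_i-F_j)z\in\mathcal R(\sigma_i(z))=\mathcal R(\sigma_j(z)).
$$
Suppose $\mathcal E_i^k=\mathcal E_j^k$. Since $\sigma_i$ and $\sigma_j$ have the same range everywhere, $\mathcal Z_i^k=\mathcal Z_j^k$. By the display, $F_i-F_j$ maps this space into $\mathcal E_i^k\subseteq\mathcal E_i^{k+1}\cap\mathcal E_j^{k+1}$. Hence $\mathcal E_i^{k+1}=\mathcal E_j^{k+1}$, and the lemma follows by induction. ∎

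**Definition 2.4.** A *weak sampled strategy* on $[t,T)$ is a rule (1.3) with infinitely many deterministic times $t_k\uparrow T$, whose outcome belongs to $\mathcal U[t,T]$ for every $(x,i)$.

As in [19], the only singularity allowed is at the terminal time.

## 3 Moving the State without Knowing the Regime

In this section the initial time is $0$, and the generator is allowed to vary and to have zero entries. For a strategy with a parameter $v$, the partition does not depend on $v$, and the functions $\phi_k$ are Borel and of linear growth jointly in $v$ and the samples.

**Proposition 3.1.** *There are constants $c,K$ with the following property. For each $\varepsilon\in(0,\frac12]$ there are a sampled strategy on an interval $[0,\delta]$, $\delta\le\varepsilon^5$, with parameter $v\in\mathbb R^n$, and a Borel function $\vartheta\in[0,1]$ of $v$ and the samples. For every $(x,i)$ and every generator with $\max_j|\lambda_{jj}|\le1/\varepsilon$, they satisfy the following, where $r=|x|+|v|$:*

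*(a) $\ \|X(\delta)-x-\vartheta v\|\le\varepsilon r$, $\ \ \mathbb E\int_0^\delta\rho(z(s))^2ds\le\varepsilon r^2$, and $\ \sup_s\|u(s)\|\le\varepsilon^{-c}r$;*

*(b) $\ \mathbb P(\vartheta<1)\le\varepsilon^4$ if $v\in\mathcal E_i$;*

*(c) $\ |\Pi_iv|\,\mathbb E\vartheta\le K\varepsilon r$.*

We call this strategy the *$\varepsilon$-shift by $v$*, and $\vartheta$ its *report*. By (a) and (b),
$$
\|X(\delta)-x-v\|\le2\varepsilon r\qquad\text{if }v\in\mathcal E_i.\tag{3.1}
$$

*Proof.* We prove (a) and (b) with $\mathcal E_i^k$ in place of $\mathcal E_i$, by induction on $k$. For $k=0$, use the zero control on a short interval and put $\vartheta=1_{\{v=0\}}$.

Suppose the claim holds for $k$. Let $N\ge1/\varepsilon$ be a large integer, and put $h=N^{-5}$ and $L=N^4$. In Steps 1–3, "shift" means the $N^{-7}$-shift given by the induction hypothesis. The constants do not depend on $N$ or $\varepsilon$.

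*Step 1: A procedure designed for regime $i$.* Let $v\in\mathcal E_i^{k+1}$. Choose $z_0=(y,w)\in\mathcal Z_i^k$, depending linearly on $v$, with $F_iz_0=v$. Let $\pi$ be the orthogonal projection onto $\mathcal E_i^k$. A *cycle* has four parts:

1. shift by $Ny$;
2. hold $u=Nw$ for time $h$, and let $\Delta$ be the resulting increment of the state;
3. shift by $-Ny$;
4. shift by $-\pi(\Delta-v/L)$.

Let $\xi_l$ be the state after $l$ cycles. For $l=0,\dots,L-1$, start the next cycle only if
$$
|\xi_l-x-lv/L|\le N^{-1/4}r.\tag{3.2}
$$
At the first failure, stop and report $\vartheta=l/L$. If all $L$ cycles are run, report $\vartheta=1$.

All estimates scale with $r$, so we take $r=1$. Condition on the start of a cycle, where $|\xi_l|\le2$. Since $y\in\bigcap_j\mathcal E_j^k$, parts 1 and 3 have errors of norm at most $KN^{-6}$, whatever the regime. During the hold, the state is within $KN\sqrt h=KN^{-3/2}$ of $\xi_l+Ny$ in norm. Thus, under arbitrary switching,
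$$
z(s)=Nz_0+(e(s),0)\ \text{ with }\|e(s)\|\le K\ \text{ during the hold},\qquad
\|\xi_{l+1}-\xi_l\|\le KN^{-3/2}.\tag{3.3}
$$
Summing fourth moments over the cycles that are run gives
$$
\big\|\max_l|\xi_{l+1}-\xi_l|\big\|\le KL^{1/4}N^{-3/2}=KN^{-1/2}.
$$
The total duration $\delta$ is at most $2/N$, so the uncontrolled motion after a stop also has norm at most $KN^{-1/2}$. Since $\rho(z_0)=0$, each cycle contributes at most $Kh+KN^{-7}N^2$ to $\mathbb E\int\rho^2ds$. Together with (3.2), this yields, for every initial regime,
$$
\|X(\delta)-x-\vartheta v\|\le KN^{-1/4},\qquad
\mathbb E\int_0^\delta\rho(z)^2ds\le \frac KN,\qquad
\sup_s\|u(s)\|\le KN^{7c+1}.\tag{3.4}
$$

*Step 2: The procedure succeeds in regime $i$.* In the frozen regime $i$, part 4 also has an error of norm at most $KN^{-6}$. We have $hNF_iz_0=v/L$ and $(I-\pi)\sigma_i(z_0)=0$. By (3.3), therefore,
$$
\xi_{l+1}-\xi_l-\frac vL=(I-\pi)\Big[\int F_i(e,0)\,ds+\int\sigma_i(e,0)\,dW\Big]+e_l,\qquad\|e_l\|\le KN^{-6},
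$$
where the integrals are over the hold. The holds have total length at most $1/N$. The Burkholder–Davis–Gundy inequality gives
$$
\big\|\max_l|\xi_l-x-lv/L|\big\|\le KN^{-1/2},
$$
so (3.2) fails with probability at most $K/N$. The true chain jumps during the procedure with probability at most $2/(N\varepsilon)$. Hence $\mathbb P(\vartheta<1)\le K/(N\varepsilon)$ when $\alpha(0)=i$.

*Step 3: Trying all regimes.* Let $v\in\mathbb R^n$, and go through $i=1,\dots,\ell$. If $v\in\mathcal E_i^{k+1}$, run the procedure for regime $i$ with the remaining displacement $v\prod_{j<i}(1-\vartheta_j)$, and call its report $\vartheta_i$. Otherwise use the zero control for the same time and put $\vartheta_i=0$. Finally, report $\vartheta=1-\prod_j(1-\vartheta_j)$.

The errors add, so (3.4) holds for the combined strategy, whose duration is at most $2\ell/N$. If $\alpha(0)=i$ and $v\in\mathcal E_i^{k+1}$, then $\vartheta=1$ unless the chain jumps or the $i$-th procedure fails. This has probability at most $K/(N\varepsilon)$. Take $N=\lceil K_1\varepsilon^{-5}\rceil$ with $K_1$ large. This proves (a) and (b) for $k+1$, with a larger $c$.

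*Step 4: Proof of (c).* Let $r=1$. We may assume that $\varepsilon$ is small. We may also freeze the regime, which changes $\mathbb E\vartheta$ by at most $\varepsilon^4$. Put $q^2=\mathbb E\int_0^\delta|\Pi_i\sigma_i(z)|^2ds$.

The martingale part of $\Pi_i(X(\delta)-x)$ has $L^2$ norm $q$. By (2.2) and (a), its drift part has $L^2$ norm at most $K\sqrt\delta(1+q)$, and the sum of the two has $L^2$ norm at most $2$. Hence $q\le K$, and
$$
|\mathbb E\,\Pi_i(X(\delta)-x)|\le K\sqrt\delta\le K\varepsilon .
$$
Now (c) follows from (a). ∎

## 4 The Value under a Hidden Regime: A Probing Approach

We first show that the equivalence class of the regime can be learned at negligible cost.

**Lemma 4.1.** *Let (H1) and (H2) hold. There is a closed Lebesgue-null set $\Gamma\subset\mathbb R^n$ with the following property. For every compact $\mathcal K\subset\mathbb R^n\setminus\Gamma$ and every $\varepsilon>0$, there are a sampled strategy on an interval $[0,\delta]$, $\delta\le\varepsilon$, and an $\mathcal S$-valued function $\hat\alpha$ of its samples such that*
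$$
\mathbb P(\hat\alpha\not\sim\alpha(0))+\mathbb E|X(\delta)-x|^2+\mathbb E\int_0^\delta\rho(z)^2ds\le\varepsilon\tag{4.1}
$$
*for all $x\in\mathcal K$ and all initial regimes. For $x\notin\mathcal K$ the control is zero.*

*Proof.* It suffices to construct, for each pair $i\not\sim j$, a test that declares one of them the winner. Its duration and the last two terms of (4.1) must be arbitrarily small for every initial regime. Its error probability must be arbitrarily small when $\alpha(0)\in\{i,j\}$.

Indeed, design these tests for a compact neighborhood of $\mathcal K$ and run them in succession, using the zero control in any test that starts outside this neighborhood. Let $\hat\alpha$ be the first regime that wins all its tests, and $1$ if there is none. With probability close to one, the chain does not jump and $\alpha(0)$ wins all its tests. In that case $\hat\alpha\sim\alpha(0)$. The set $\Gamma$ is the union of the sets $\Gamma_{ij}$ defined below.

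*Step 1: Different covariances.* Suppose $\sigma_i\sigma_i^\top\not\equiv\sigma_j\sigma_j^\top$. Choose $w,p$ so that $|\sigma_i(x,w)^\top p|^2-|\sigma_j(x,w)^\top p|^2$ is a nonzero polynomial in $x$, and let $\Gamma_{ij}$ be its zero set. Hold $u=w$ on $[0,\delta]$ and compute
$$
\delta^{-1}\sum_k\langle p,X(t_{k+1})-X(t_k)\rangle^2 .
$$
As the mesh and then $\delta$ tend to zero, this converges in probability to $|\sigma_{\alpha(0)}(x,w)^\top p|^2$, uniformly on $\mathcal K$. Declare the regime with the nearer value the winner.

*Step 2: Choice of experiments for equal covariances.* Now let $\sigma_i\sigma_i^\top\equiv\sigma_j\sigma_j^\top$. For each $K$, the set of $x$ for which $I_{ij}\le K(1+\rho_i^2)$ on $\mathcal V_i(x)$ is closed. It has empty interior, because $i,j$ are not confusable. By Baire's theorem, the union of these sets has empty interior. The union is semialgebraic by the Tarski–Seidenberg theorem, so it lies in the zero set $\Gamma_{ij}$ of a nonzero polynomial; see [2, Chapter 2].

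We choose small numbers $\gamma,\delta,\eta,h$ in this order, with $\delta/h$ an integer. Let the closed $\gamma$-neighborhood $\mathcal K'$ of $\mathcal K$ be disjoint from $\Gamma_{ij}$. For each $\xi\in\mathcal K'$ there is $z=(\xi+y,w)$, with $y\in\mathcal E_i$, such that $I_{ij}(z)>4\omega/\eta$ for $\omega=2+\rho_i(z)^2$. By (2.6), some $p$ satisfies
$$
\langle p,(F_i-F_j)z\rangle^2>(4\omega/\eta)\,|\sigma_i(z)^\top p|^2 .
$$
Scale $p$ so that the inner product equals $2\omega$. Then
$$
\rho_i(z)^2<\omega,\qquad\langle p,(F_i-F_j)z\rangle>\omega,\qquad|\sigma_i(z)^\top p|^2<\eta\omega.\tag{4.2}
$$
For fixed $(y,w,p,\omega)$, these inequalities persist near $\xi$. By compactness, we can choose $(y,w,p,\omega)$ as a Borel function of $\xi\in\mathcal K'$ with finitely many values.

Write $y=y_0+y_1$ with $y_0\in\mathcal E$ and $y_1\in\mathcal E_i\cap\mathcal E^\perp$. Then
$$
|y_1|\le|\xi|+\rho(z)\le K\sqrt\omega .\tag{4.3}
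$$
For the rest of the proof, $K$ does not depend on $\gamma,\delta,\eta,h$. The symbols $O$ and $o$ refer to $h\to0$ with the other parameters fixed, uniformly in $\xi$.

*Step 3: The test.* Use $h^8$-shifts. A cycle that starts at $\xi\in\mathcal K'$ is as follows:

1. shift by $y_1$, and stop the test if the report is less than $1$;
2. shift by $y_0$, then hold $u=w$ for time $h/\omega$, and let $\Delta$ be the increment during the hold;
3. shift by $-y_0$, then by $-y_1$, and then by $-(I-\Pi_i)\Delta$.

Record the score $\zeta=\langle p,\Delta-(h/\omega)F_jz\rangle$. If the test stops in part 1, put $\Delta=0$ and $\zeta=0$.

Run $\delta/h$ cycles, stopping also if a cycle ends at distance more than $\gamma$ from $x$. Since $\omega\ge2$, this takes time at most $\delta$. Declare $i$ the winner if the test never stops and the total score exceeds $\delta/2$. Otherwise declare $j$.

*Step 4: The test is cheap in every regime.* Condition on the start of a cycle, with current regime $i_0$. Let $\chi$ be the displacement over the cycle, and $\mathcal J$ the event that the chain jumps during it. Then $\mathbb P(\mathcal J)\le Kh/\omega+O(h^2)$ and $\|\Delta\|=O(\sqrt h)$.

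Estimate (3.1) applies to $\pm y_0$ in every regime. So Proposition 3.1(a) gives
$$
|\chi|\le\kappa|y_1|+2|\Delta|+e,\qquad\|e\|=O(h^8),
$$
where $\kappa\in[0,1]$ is the report of the shift by $y_1$ minus the report of the shift by $-y_1$, if the latter is run.

We have $\mathbb E[\kappa1_{\mathcal J^c}]=O(h^8)$. If $y_1\in\mathcal E_{i_0}$, this follows from Proposition 3.1(b). If $y_1\notin\mathcal E_{i_0}$, it follows from Proposition 3.1(c), since $y_1$ has finitely many possible values. With (4.2) and (4.3), we obtain, for one cycle,
$$
\mathbb E[|\chi|^41_{\mathcal J^c}]=O(h^2),\qquad
\mathbb E[|\chi|^21_{\mathcal J}]\le Kh+o(h),\qquad
\mathbb E\int\rho(z(s))^2ds\le h+o(h).
$$
Summing over the cycles,
$$
\mathbb E\max|\chi|^2\le\Big(\sum\mathbb E[|\chi|^41_{\mathcal J^c}]\Big)^{1/2}+\sum\mathbb E[|\chi|^21_{\mathcal J}]\le K\delta+o(1).
$$
The last cycle starts within $\gamma$ of $x$, and the control is zero after it. Therefore
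$$
\mathbb E|X(\delta)-x|^2+\mathbb E\int_0^\delta\rho(z(s))^2ds\le K(\gamma^2+\delta)+o(1).\tag{4.4}
$$

*Step 5: The test is correct.* Freeze the regime at $k\in\{i,j\}$, and let $q$ be the conditional probability of passing part 1 of a cycle. Then
$$
\mathbb E\Delta=\frac{qh}\omega F_kz+o(h),\qquad
\mathbb E[\Delta\Delta^\top]=\frac{qh}\omega\sigma_i(z)\sigma_i(z)^\top+o(h).
$$
By (4.2), $\mathbb E\zeta^2\le\eta h+o(h)$ in both regimes. In regime $j$, $\mathbb E\zeta=o(h)$. In regime $i$, $q=1-o(h)$ and $\mathbb E\zeta\ge h-o(h)$.

In regime $i$ we also have $\|\chi-\Pi_i\Delta\|=O(h^8)$. So (2.2) and (4.2) give
$$
|\mathbb E\chi|+\mathbb E|\chi|^2\le Kh+o(h).
$$
By Doob's inequality, the test stops in regime $i$ with probability at most $K\delta/\gamma^2+o(1)$.

In both regimes, the martingale part of the total score has second moment at most $\eta\delta+o(1)$. Its compensator is $o(1)$ in regime $j$, and is at least $\delta-o(1)$ in regime $i$ if the test does not stop. By Chebyshev's inequality, and allowing for a jump, the error probability is at most
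$$
K\delta/\gamma^2+4\eta/\delta+o(1).\tag{4.5}
$$
With the stated order of choices, (4.4) and (4.5) are as small as we wish. ∎

We can now prove the first main result.

**Theorem 4.2.** *Let (H1) and (H2) hold. Then $V(t,x,i)=P_i(t)[x]$ for $t<T$, and the following statements are equivalent:*

*(i) For every $(t,i)\in[0,T)\times\mathcal S$, $\ \widehat V(t,x,i)=V(t,x,i)$ for almost every $x\in\mathbb R^n$.*

*(ii) Every confusable pair $i,j$ satisfies $\Lambda_i(\cdot)=\Lambda_j(\cdot)$ and $\Xi_i=\Xi_j$.*

*If (ii) fails, then $\widehat V(t,\cdot,i)>V(t,\cdot,i)$ on a nonempty open set, for some $(t,i)$.*

*Proof.* By (2.4), $\widehat V\ge V\ge P_i(t)[x]$.

*Step 1: An ideal scheme.* Let $h=(T-t)/N$ and $t_k=t+kh$. For the moment, suppose that the regime is known and that the state can be displaced instantly.

Let $\xi_k$ be the state on arrival at $t_k$. For $k<N$, displace it by $Y_{\alpha(t_k)}(t_k)\xi_k$ and hold the control $\Theta_{\alpha(t_k)}(t_k)\xi_k$ until $t_{k+1}$. At time $T$, displace it by $(\Xi_{\alpha(T)}-I)\xi_N$.

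Put $p_k=P_{\alpha(t_k)}(t_k)[\xi_k]$. The displacement does not change $p_k$, and the terminal cost is $p_N$. After the displacement at $t_k$, $k<N$, we have
$$
\mathcal D_{\alpha(t_k)}(t_k)[z(t_k)]=0,\qquad |z(t_k)|^2\le Kp_k .
$$
On $[t_k,t_{k+1})$, the conditional second moment of $z(s)-z(t_k)$ is at most $Khp_k$, and a jump has probability $O(h)$. Since $\mathcal D_i(\cdot)$ is uniformly continuous, Itô's formula gives
$$
\mathbb E\Big[\int_{t_k}^{t_{k+1}}M_{\alpha(s)}(s)[z]\,ds+p_{k+1}\Big]\le(1+o(h))\,\mathbb Ep_k,
$$
uniformly in $k$. Hence the total cost is at most $(1+o(h))^NP_i(t)[x]$, which tends to $P_i(t)[x]$.

For fixed $h$, replace the displacements by $\varepsilon$-shifts, making the last one just before $T$. By (3.1) the states converge in $L^2$ to the ideal ones as $\varepsilon\to0$. By Proposition 3.1(a) and (2.2), the running cost of the shifts tends to zero. This proves $V=P_i(t)[x]$.

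*Step 2: (ii) implies (i).* Under (ii), $Y_i$, $\Theta_i$ and $\Xi_i$ depend only on the class of $i$.

Modify the ideal scheme by computing all displacements and controls from $\lfloor\xi_k\rfloor$, the rounding of $\xi_k$ to the lattice $\nu^{-1}\mathbb Z^n$. For fixed $N$, the change in cost tends to zero as $\nu\to\infty$. Let $\Gamma'$ be the union of $\Gamma$ and the discontinuity set of the rounding. It is a closed null set.

We claim that, for almost every $x$, the rounded scheme satisfies
$$
\mathbb P(\xi_k\in\Gamma')=0,\qquad 0\le k\le N.\tag{4.6}
$$
The possible sequences of displacements and controls form a countable set that does not depend on $x$. For each fixed sequence, the state on arrival at $t_k$ is $\Phi_kx+\beta_k$. Here $\Phi_k$ is the invertible fundamental matrix of the uncontrolled equation, and $\beta_k$ does not depend on $x$. By Fubini's theorem, for almost every $x$ this state avoids $\Gamma'$ almost surely. Since $\xi_k$ almost surely equals one of these countably many states, (4.6) follows. We fix $x$ for which it holds for all integers $N,\nu$.

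Now implement the rounded scheme by a sampled strategy. At time $t_k$, apply Lemma 4.1 with accuracy $\varepsilon$ and
$$
\mathcal K_\varepsilon=\{x':|x'|\le1/\varepsilon,\ \operatorname{dist}(x',\Gamma)\ge\varepsilon\}.
$$
Then make the $\varepsilon$-shift by $Y_{\hat\alpha}(t_k)\lfloor X(t_k)\rfloor$, and hold $\Theta_{\hat\alpha}(t_k)\lfloor X(t_k)\rfloor$. Carry out the final test and displacement on $[T-2\varepsilon,T]$.

Suppose $X(t_k)\to\xi_k$ in $L^2$ as $\varepsilon\to0$. By (4.6), with probability tending to one, $X(t_k)\in\mathcal K_\varepsilon$ and $\lfloor X(t_k)\rfloor=\lfloor\xi_k\rfloor$. Hence, with probability tending to one, $\hat\alpha\sim\alpha(t_k)$, the chain does not jump during the test, and the shift reports $1$.

The reported displacement and the held control are bounded by $K(1+|X(t_k)|)$, whose square is uniformly integrable. So they converge in $L^2$ to those of the rounded scheme. By (4.1) and Proposition 3.1(a), the remaining state errors and the running cost of the test and the shift tend to zero. Thus the state at the start of the next test converges in $L^2$ to $\xi_{k+1}$.

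By induction, the cost of the sampled strategy converges to that of the rounded scheme. Letting $\nu\to\infty$ and then $N\to\infty$ proves (i).

*Step 3: If (ii) fails, a nearly optimal strategy must separate two confusable regimes.* Let $i,j$ violate (ii). By Lemma 2.3, $\Pi_i=\Pi_j$ and $\rho_i=\rho_j$. For $x_0\in O$ and $b>0$, put
$$
O_b=\{x:|\Pi_i(x-x_0)|<b\}.
$$
If $b$ is small, (2.7) holds on $O_{2b}\times\mathbb R^m$. There are two cases.

Suppose first that $\Lambda_i(t)\ne\Lambda_j(t)$ for some $t<T$. Choose $x_0\in O$ outside the kernel of the difference. Both maps depend only on $\Pi_ix$ and take values in $\mathcal Z_i^\perp$. By (2.5), for small $b$ and for $t_1>t$ close to $t$, there is $c_0>0$ such that
$$
\mathcal D_i(s)[z]+\mathcal D_j(s)[z]\ge c_0,\qquad s\in[t,t_1],\ z\in O_{2b}\times\mathbb R^m.\tag{4.7}
$$
Otherwise $\Xi_i\ne\Xi_j$. In this case take $t_1=T$ and $t$ close to $T$, and choose $x_0,b,c_0$ so that
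$$
G_i[x-\Xi_ix]+G_j[x-\Xi_jx]\ge c_0,\qquad x\in O_{2b}.\tag{4.8}
$$

Let $x\in O_b$, and suppose that $\widehat V(t,x,i)=V(t,x,i)$. Take sampled strategies, indexed by $\nu$, for which (2.4) tends to zero. Call the nonnegative random variable inside the expectation in (2.4) the *regret*.

Let $\mathbb P_\nu$ describe the closed-loop system for the chain path $\alpha\equiv i$. Let $\mathbb Q_\nu$ describe it for the path that jumps once, from $i$ to $j$, at time $s_0$. The first path has positive probability, and the paths of the second kind have a positive density in $s_0$. So, along a subsequence and for some $s_0\in(t,t_1)$, the expected regret tends to zero under both $\mathbb P_\nu$ and $\mathbb Q_\nu$.

Let $\tau$ be the exit time from $O_{2b}$, capped at $t_1$. Before $\tau$, (2.5) gives $\rho_i(z)^2\le K(1+\mathcal D_i[z])$. Hence
$$
\mathbb E^{\mathbb P_\nu}\int_t^\tau\rho_i(z)^2ds\le K(t_1-t)+o(1).\tag{4.9}
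$$
By (2.2), the drift and diffusion of $\Pi_iX$ are bounded by $K\rho_i(z)$. If $t_1-t$ was chosen small enough, Doob's inequality shows that $X$ stays in $O_{2b}$ on $[t,t_1]$ with $\mathbb P_\nu$-probability at least $3/4-o(1)$.

Let $\mathcal A_\nu$ be the event that $X$ stays in $O_{2b}$ on $[t,t_1]$ and that, in the two cases respectively,
$$
\int_{s_0}^{t_1}\mathcal D_i(s)[z(s)]\,ds\le\frac{c_0(t_1-s_0)}2,\qquad\text{or}\qquad G_i[X(T)-\Xi_iX(T)]\le\frac{c_0}2 .
$$
By (1.3), this event is determined by the state path. On it, (4.7) or (4.8) bounds the regret under $\mathbb Q_\nu$ from below. Therefore
$$
\mathbb P_\nu(\mathcal A_\nu)\ge\tfrac12\ \text{ for large }\nu,\qquad\mathbb Q_\nu(\mathcal A_\nu)\to0.\tag{4.10}
$$

*Step 4: This separation is impossible.* Choose $N=N_\nu$ so that $\mathcal A'_\nu=\mathcal A_\nu\cap\{\sup_{[t,t_1]}|X|<N\}$ has $\mathbb P_\nu$-probability at least $1/3$. Let $\tau'$ be the minimum of $\tau$ and the first time at which $|X|\ge N$. Put
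$$
\theta(s)=1_{\{s_0\le s\le\tau'\}}\,\sigma_i(z(s))^\dagger(F_i-F_j)z(s),\qquad
U=\int\langle\theta,dW\rangle+\frac12\int|\theta|^2ds .
$$
By (2.7), $\theta$ is bounded for each $\nu$. By (2.7) and (4.9), $\mathbb E^{\mathbb P_\nu}|U|\le K$ uniformly in $\nu$.

By Girsanov's theorem, under $e^{-U}\mathbb P_\nu$ the state has drift $F_jz$ and covariance $\sigma_i\sigma_i^\top=\sigma_j\sigma_j^\top$ between $s_0$ and $\tau'$. On each sampling interval the control is constant and the coefficients are Lipschitz. So the stopped martingale problem has a unique solution [16], and the law of the stopped state is the same as under $\mathbb Q_\nu$. By Jensen's inequality,
$$
\mathbb Q_\nu(\mathcal A_\nu)\ge\mathbb E^{\mathbb P_\nu}\big[e^{-U}1_{\mathcal A'_\nu}\big]\ge\tfrac13e^{-3K}.
$$
This contradicts (4.10). Hence $\widehat V(t,\cdot,i)>V(t,\cdot,i)$ on $O_b$. ∎

**Remark 4.3.** The strategies of Step 2 do not use the initial regime. Steps 3 and 4 are unchanged if $\phi_k$ may depend on the whole state path up to $t_k$.

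The theorem extends to indefinite weights. Recall that a solution of the usual coupled Riccati equation is *strongly regular* if $R_i+\sum_l(D_i^l)^\top P_iD_i^l$ is uniformly positive definite. For $d=1$, such a solution exists exactly when the cost is uniformly convex [21].

**Corollary 4.4.** *Let (H1) hold, and let $G_i$ and $M_i(\cdot)$ be symmetric, with $M_i(\cdot)$ continuous. Suppose the usual Riccati equation has a strongly regular solution, with optimal gains $\Theta_i(\cdot)$. Then statement (i) of Theorem 4.2 holds if and only if $\Theta_i(\cdot)=\Theta_j(\cdot)$ for every pair such that*
$$
\sigma_i\sigma_i^\top\equiv\sigma_j\sigma_j^\top\quad\text{and}\quad
\sup_{x\in O,\ u\in\mathbb R^m}\frac{I_{ij}(x,u)}{1+|u|^2}<\infty\ \text{ for some nonempty open }O .
$$

*Proof.* By continuous dependence, the Riccati equation for the weights $(M_i-\varepsilon I,G_i-\varepsilon I)$ has a strongly regular solution $P^0$ for some $\varepsilon>0$. By Itô's formula and completion of squares, $J-P_i^0(t)[x]$ is a cost of the form (1.2), with running weight at least $\varepsilon I$ and terminal weight $\varepsilon I$. This cost satisfies (H2) with $\mathcal N=\{0\}$ and has the same optimal gains. For it, $\mathcal E_i=\{0\}$, $\rho_i(z)=|z|$, $\Xi_i=I$ and $\Lambda_ix=(x,\Theta_ix)$. Apply Theorem 4.2. ∎

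For one Brownian motion, which is the setting of [19, 21], confusability is a matter of linear algebra.

**Proposition 4.5.** *Let $d=1$ and $\Sigma_i=(C_i,D_i)$. Distinct regimes $i,j$ are confusable if and only if $\Sigma_j=\pm\Sigma_i$ and one of the following holds:*

*(a) $F_i-F_j=\theta\Sigma_i$ for some $\theta\in\mathbb R$;*

*(b) $\Sigma_i=vg^\top\ne0$ and $F_i-F_j=vf^\top$, where $g\perp\mathcal E_i\times\mathbb R^m$ and $f\perp\mathcal Z_i$.*

*Proof.* The covariances agree exactly when $\ker(\Sigma_i-\Sigma_j)\cup\ker(\Sigma_i+\Sigma_j)$ is the whole space, that is, when $\Sigma_j=\pm\Sigma_i$.

In case (a), $I_{ij}\le\theta^2$. In case (b), $I_{ij}(z)=\langle f,z\rangle^2/\langle g,z\rangle^2$ wherever the denominator is nonzero. The denominator is constant on each $\mathcal V_i(x)$, and $|\langle f,z\rangle|\le K\rho_i(z)$. So (2.7) holds in both cases.

Conversely, (2.7) gives $(F_i-F_j)z\in\mathbb R\,\Sigma_iz$ on the open set $(O+\mathcal E_i)\times\mathbb R^m$. If $\Sigma_i=0$, then (a) holds.

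If $\operatorname{rank}\Sigma_i\ge2$, let $g_a$ and $f_a$ be the rows of $\Sigma_i$ and $F_i-F_j$, viewed as linear forms and ordered so that $g_1,g_2$ are independent. Then $g_af_b=g_bf_a$ identically. So $g_1$ divides $f_1$, say $f_1=\theta g_1$, and then $f_b=\theta g_b$ for all $b$. This is (a).

Finally, let $\Sigma_i=vg^\top\ne0$, so that $F_i-F_j=vf^\top$ for some $f$. If $g$ is not orthogonal to $\mathcal E_i\times\mathbb R^m$, the hyperplane $g^\perp$ meets the above open set. Since $\langle f,z\rangle=0$ on the intersection, (a) holds. Otherwise, boundedness of $I_{ij}$ along translates of $\mathcal Z_i$ gives $f\perp\mathcal Z_i$, which is (b). ∎

## 5 Weak Closed-Loop Solvability

Theorem 4.2 concerns infima and almost every initial state. For problems with value zero we now obtain exactly optimal strategies, for every initial state. No assumption on confusability is made.

**Theorem 5.1.** *Let (H1) hold, and let $G_i>0$ and $M_i=0$ for all $i$. The following statements are equivalent:*

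*(i) For some $t<T$, $\ V(t,x,i)=0$ for all $(x,i)$.*

*(ii) $\mathcal E=\mathbb R^n$, where (2.1) is computed with $\mathcal N=\mathbb R^{n+m}$.*

*(iii) For every $t<T$ there is a weak sampled strategy on $[t,T)$ such that $X(T)=0$ almost surely, for every $(x,i)$.*

*The strategy in (iii) can be chosen so that it works for every generator.*

*Proof.* Clearly (iii) implies (i). By (2.4), statement (i) gives $P_i(t)=0$ for all $i$. Since $\ker P_i(t)=\mathcal E_i$, this is (ii).

Assume (ii). As in [13], we use intervals that accumulate at $T$ and let the decay of the state absorb a polynomial cost. This device is familiar from Lebeau and Robbiano [15]. Put
$$
t_k=T-\frac{T-t}{k+1},\qquad\varepsilon_k=\min\{\tfrac12,\ t_{k+1}-t_k\}.
$$
On $[t_k,t_{k+1})$, make the $\varepsilon_k$-shift by $-X(t_k)$ and then use the zero control. This rule does not involve the generator.

Fix any generator. For all large $k$, its rates are at most $1/\varepsilon_k$. Since $\mathcal E_i=\mathbb R^n$ for every $i$, Proposition 3.1 and (3.1) give, for such $k$,
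$$
\|X(t_{k+1})\|\le K\varepsilon_k\|X(t_k)\|,\qquad
\sup_{t_k\le s<t_{k+1}}\|u(s)\|\le2\varepsilon_k^{-c}\|X(t_k)\| .
$$
The finitely many earlier stages have finite moments, by linear growth. Since $\varepsilon_k\asymp k^{-2}$, the norms $\|X(t_k)\|$ decay faster than any geometric sequence, while $\varepsilon_k^{-c}$ grows polynomially. Hence $\sup_s\|u(s)\|<\infty$, and $u\in\mathcal U[t,T]$. The state is therefore continuous on $[t,T]$, and $X(T)=0$. ∎

The same conclusion holds with a running cost, provided the zero value is attained.

**Corollary 5.2.** *Let (H1) and (H2) hold, and fix $t<T$. Suppose that for every $(x,i)$ the full-information problem has an open-loop optimal control with cost zero. Then there is a single feedback*
$$
u(s)=\Theta_0X(s)+w(s)
$$
*that is optimal for every $(x,i)$. Here $\Theta_0$ is a constant matrix, and $w$ is given by a weak sampled strategy for the system with this pre-feedback.*

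*Proof.* An optimal pair satisfies $X(T)=0$ and $z(s)\in\mathcal N$ almost everywhere. By continuity of $X$ at time $t$, the projection of $\mathcal N$ onto $\mathbb R^n$ is onto. Choose $\Theta_0$ with $(x,\Theta_0x)\in\mathcal N$ for all $x$.

Then $(x,u)\in\mathcal N$ exactly when $u-\Theta_0x$ belongs to $U_0=\{w:(0,w)\in\mathcal N\}$. So the system with the new control $w=u-\Theta_0X\in U_0$ has no running cost and satisfies Theorem 5.1(i). Apply Theorem 5.1(iii) to it. ∎

## 6 Examples

**Example 6.1.** Return to Example 1.1. For $\varepsilon>0$, we have $\mathcal E_i=\{0\}$ and $I_{12}(x,u)=4u^2/x^2$, so the regimes are confusable. Their gains $-b_iP_i(s)/\varepsilon$ have opposite signs. By Theorem 4.2, hiding the regime raises the value.

For $\varepsilon=0$, we have $\mathcal E_i^1=\mathbb R$. Theorem 5.1 then gives an exactly optimal feedback that uses only the state.

**Example 6.2.** Let $b_1=1$, $b_2=-1$ and $c_1c_2\ne0$. Consider
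$$
dX_1=b_{\alpha}X_2\,ds+X_1\,dW^1,\qquad dX_2=c_\alpha u\,ds+X_1\,dW^2,\qquad
J=\mathbb E\Big\{|X(T)|^2+\int_t^TX_2^2\,ds\Big\}.
$$
The noise is the same in both regimes, and it is nondegenerate where $x_1\ne0$. Recursion (2.1) gives $\mathcal E_i=\{x_1=0\}$ and $\rho_i(z)=|x|$. The solution of (2.3) is $P_i\equiv\operatorname{diag}(1,0)$, with $\Lambda_ix=(x_1,-b_ix_1,0)$. Thus $V=x_1^2$ and $\Lambda_1\ne\Lambda_2$. Moreover,
$$
I_{12}(x,u)=\frac{4x_2^2+(c_1-c_2)^2u^2}{x_1^2}.
$$
The regimes are confusable exactly when $c_1=c_2$. Hence statement (i) of Theorem 4.2 holds if and only if $c_1\ne c_2$. An arbitrarily small difference in a free control channel removes the whole cost of hiding the regime.

If the running cost is deleted, then $\mathcal E_i^2=\mathbb R^2$. By Theorem 5.1, the state can then be steered exactly to zero without observing the regime, even when $c_1=c_2$.

**Example 6.3.** The null set in Theorem 4.2 cannot be omitted. Let $a_1\ne a_2$, let $R_1\ne R_2$ be positive, and consider
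$$
dX_1=u\,ds,\qquad dX_2=a_\alpha X_2\,ds,\qquad J=\mathbb E\Big\{|X(T)|^2+\int_t^TR_\alpha u^2ds\Big\}.
$$
Here $I_{12}=\infty$ for $x_2\ne0$, so $\widehat V=V$ almost everywhere. On the line $x_2=0$, the problem reduces to a scalar one. Its regimes are confusable, and their gains $-P_i(s)/R_i$ differ near $T$. So, for some initial times, $\widehat V>V$ at points of this line.

## 7 Conclusions

Under (H1) and (H2), and for strongly regular indefinite problems, we have characterized when observing the regime does not lower the value at almost any initial state. Regimes that cannot be distinguished at negligible cost must call for the same feedback. For terminal-cost problems with value zero, the regime is never needed: a weak closed-loop strategy built from samples of the state is exactly optimal.

The constructions use exact samples taken at high frequency. We have not computed $\widehat V$ when the criterion fails, and we have not treated running weights whose kernel depends on the regime.
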